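# Limits of wavelet modulation for natural exponential families with nonquadratic variance functions

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how far wavelet modulation can be extended beyond natural exponential families with quadratic variance functions. Regret is measured against the best linear shrinker that is constant on blocks of $m$ coefficients. It is normalised by a moment of the means and maximised over all mean vectors, smooth or not. In every regular family whose variance function is bounded by a quadratic, a simple complex zero of the Laplace transform forces regret at least $m^{-\gamma-o(1)}$ on every estimator, where $\gamma<1$ is a Brownian exit probability. For the six quadratic families reweighted by a positive polynomial, and a moment of sufficiently high order, we obtain matching bounds. Given a simple zero, the minimax regret is $m^{-\gamma+o(1)}$ in the gamma, negative binomial and hyperbolic secant cases, is $\exp[-\{2\alpha+o(1)\}(\log m)^{1/2}]$ in the Gaussian and Poisson cases, and does not tend to zero in the binomial case. The constants $\gamma$ and $\alpha$ are explicit, and the variance function can be arbitrarily close to a quadratic.

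*Some key words:* Conjugate prior; Harmonic measure; Minimax regret; Modulation estimator; Natural exponential family; Variance estimation; Wavelet shrinkage.

## 1. Introduction

A modulation estimator multiplies empirical coefficients by factors chosen to minimise an estimate of risk. For Gaussian data it performs almost as well as the best factors in a suitable class, whether or not the signal is smooth (Beran & Dümbgen, 1998). When the factors are constant on blocks of length $m$, the excess risk is of order at most $1/m$; see Donoho & Johnstone (1995).

Antoniadis & Sapatinas (2001) carried modulation over to the natural exponential families with quadratic variance functions. They divided each observation into a pseudo-sample, and used the unbiased variance estimator of Morris (1983), which needs only one observation. Antoniadis et al. (2001) treated cubic variance functions, and Chen (2018) constructed unbiased variance estimators for many infinitely divisible families. Xie et al. (2016) proved asymptotic optimality of related shrinkers under quadratic variance. For general exponential families, Brown et al. (2010) obtained adaptive wavelet estimators by binning, which requires a smooth mean.

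These results leave open whether the best modulator can be imitated in a general family, possibly by a quite different method. If the Laplace transform $L$ has a simple zero, then $L$ times the variance, which equals $L''-L'^2/L$, has a pole and cannot itself be a Laplace transform. This elementary observation excludes exact unbiasedness, but it gives no bound on regret. A slightly biased variance estimator might suffice, and a nonlinear rule might recover elsewhere whatever it loses through not knowing the variance.

We prove lower bounds that hold for all estimators, and show that they are governed by the position of the simple zeros. For polynomial reweightings of the quadratic families we determine the rates. Let $v_2$ be the quadratic coefficient of the original variance function, and let $\alpha$ be the distance from the real axis to the nearest simple zero on the variance-stabilised scale. Suppose that such a zero exists and that regret is normalised by a sufficiently high moment. Then minus the logarithm of the minimax regret is asymptotic to $(2\alpha v_2^{1/2}/\pi)\log m$ if $v_2>0$, is asymptotic to $2\alpha(\log m)^{1/2}$ if $v_2=0$, and is bounded if $v_2<0$.

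Several of our tools are borrowed. The duality between two-point bounds and bias–variance trade-offs comes from Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019), the last of whom combine it with complex analysis. Our subsidiary results on variance estimation follow that scheme. Perturbations of conjugate priors were used by Polyanskiy & Wu (2021) to bound regret against the Bayes rule in Gaussian and Poisson models. Kang et al. (2026) relate such regret, for functions of the mean, to polynomial approximation. Here the benchmark is only a linear rule, so the least favourable prior must also leave almost nothing to be gained from nonlinearity.

In § 2 we collect the background material. In § 3 we prove the lower bounds and construct estimators that attain them. Examples and comparisons are given in § 4.

## 2. Background material

### 2·1. *Blockwise modulation*

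Let $n$ be a power of two. Let $W=(w_{t,l})$ be the orthogonal periodised discrete wavelet transform with a fixed filter of length $M$, taken to the coarsest level. Its first row is constant, and its last $n/2$ rows are the successive cyclic shifts by two of a vector supported on $M$ consecutive sites.

For a power of two $m$ with $2\le m\le n/2$, divide the coefficients into the blocks
$$\{1\},\quad\{2,\ldots,m\},\quad\{m+1,\ldots,2m\},\quad\ldots,\quad\{n-m+1,\ldots,n\}.$$
Write $\operatorname{ave}$ for the average of the components of a vector. An estimator $\check\mu$ of $\mu=E(Y)$ has risk $\rho(\check\mu,\mu)=E\operatorname{ave}\{(\check\mu-\mu)^2\}$. The ideal risk $\rho_m^*(\mu)$ is the least risk of $W^{\mathrm T}\operatorname{diag}(h)WY$ over deterministic $h\in[0,1]^n$ that are constant on blocks. These are modulators of the kind in Remark 2 of Antoniadis & Sapatinas (2001), with a separate factor for the scaling coefficient.

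Positive constants $c$ and $C$ may change from line to line. They may depend on the family, the filter and fixed auxiliary parameters, but not on $n$, $m$ or $\mu$. We write $A\asymp B$ if $cB\le A\le CB$.

### 2·2. *Natural exponential families*

Let $F$ be a nondegenerate measure on $\mathbb R$, and let $L(z)=\int e^{zy}\,dF(y)$. Throughout, the family is regular, meaning that $\Theta=\{\eta\in\mathbb R:L(\eta)<\infty\}$ is open and nonempty. We write $E_\eta$ for expectation under $e^{\eta y}dF(y)/L(\eta)$, and use $Y$ and $\mu$ also for a single observation and its mean. Put
$$\mu=L'/L,\qquad V=d\mu/d\eta,\qquad \omega=1+\mu^2 .$$
A zero of $L$ always means a zero in the strip $\mathcal S=\Theta+i\mathbb R$.

For $\eta_0\in\Theta$, $y_0=\mu(\eta_0)$ and $\nu>0$, the conjugate prior has density
$$\Pi(\eta)\propto e^{-\nu D(\eta)},\qquad D(\eta)=\log\{L(\eta)/L(\eta_0)\}-y_0(\eta-\eta_0).\tag{1}$$
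It is proper, and under it $E(\mu\mid Y)=(Y+\nu y_0)/(1+\nu)$ (Diaconis & Ylvisaker, 1979).

**Lemma 1.** *Suppose that $V\le C\omega$ on $\Theta$, and let $k\ge2$. Under (1) with $\nu$ large enough, $E(\omega^k)$ and $E(Y^4)$ are finite.*

*Proof.* Outside a neighbourhood of $\eta_0$ we have $|(\log\omega)'|\le C|\mu|\le C|D'|$. Hence $\omega\le Ce^{CD}$, which gives the first assertion. The function $\omega^{-1/2}$ is Lipschitz in $\eta$ and, by regularity, tends to zero at any finite endpoint of $\Theta$. Thus $|t|\le c\,\omega(\eta)^{-1/2}$ implies $\eta+t\in\Theta$ and $\omega(\eta+t)\le4\omega(\eta)$, so that $E_\eta(e^{tY})\le C$. It follows that $E_\eta(Y^4)\le C\omega^2$. □

### 2·3. *Polynomially weighted quadratic families*

Table 1 lists the six families of Morris (1982), with generating measure $F_0$, transform $L_0$, mean $x=L_0'/L_0$ and variance $V_0(x)=v_0+v_1x+v_2x^2$. The map $x=\chi(\zeta)$ inverts the variance-stabilising transformation. The shape $r$ is positive, and is an integer in the binomial case.

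Table 1. *The quadratic families*

| Family | $L_0(z)$ | $V_0(x)$ | $\chi(\zeta)$ |
|---|---|---|---|
| Gaussian | $e^{z^2/2}$ | $1$ | $\zeta$ |
| Poisson | $\exp(e^z)$ | $x$ | $\zeta^2/4$ |
| Gamma | $(-z)^{-r}$ | $x^2/r$ | $r\exp(\zeta/\sqrt r)$ |
| Negative binomial | $(1-e^z)^{-r}$ | $x+x^2/r$ | $r\sinh^2\{\zeta/(2\sqrt r)\}$ |
| Hyperbolic secant | $(\cos z)^{-r}$ | $r+x^2/r$ | $r\sinh(\zeta/\sqrt r)$ |
| Binomial | $(1+e^z)^r$ | $x-x^2/r$ | not needed |

A *weighted family* is generated by $dF=R\,dF_0$, where $R$ is a polynomial of degree $d$ that is positive on the closed support of $F_0$. The symbols $L$, $\mu$, $V$ and $E_\eta$ refer to the weighted family.

**Lemma 2.** *In a weighted family with $v_2\ge0$, we have $L=L_0Q(x)$, where $Q$ is a polynomial of degree $d$ with $Q(x)\asymp(1+|x|)^d$ on $\Theta$. Moreover,*
$$V\asymp V_0(x),\quad E_\eta(Y-\mu)^4\le CV\omega,\quad E_\eta V_0(Y)\le CV,\quad E_\eta\{Y^2V_0(Y)\}\le CV\omega,\tag{2}$$
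*and there is a polynomial $P$ of degree at most $d$ such that*
$$V=E_\eta\left\{\frac{V_0(Y)P(Y)}{R(Y)}\right\}+\frac{V_0(x)\Psi(x)}{Q(x)},\qquad \Psi(x)=\sum_j\frac{c_j}{x-x_j}.\tag{3}$$
*The sum is over the simple roots of $Q$, and $\Psi$ is real on the real axis.*

*Proof.* For a polynomial $A$, the derivative of $L_0A(x)$ with respect to $z$ is $L_0(xA+V_0A')$. The map $A\mapsto xA+V_0A'$ raises the degree by exactly one and preserves divisibility by $V_0$. Starting from $A=1$ gives $Q$. As $Q(x)$ is the mean of $R$ in the unweighted family, it is bounded away from zero. Starting instead from Morris's identity $\int V_0(y)e^{zy}dF_0=(1+v_2)L_0V_0(x)$ gives
$$\int V_0(y)A(y)e^{zy}\,dF_0(y)=L_0V_0(x)\tilde A(x),\tag{4}$$
where $A\mapsto\tilde A$ is a linear bijection preserving degrees.

We have $\mu=x+V_0Q'/Q$ and $V=V_0J$, where $J=d\mu/dx$ is a positive rational function with limit $1+dv_2$ at infinity. When $x=0$ is an endpoint of the mean domain, $J(0)$ equals $1$ in the gamma case and $R(1)/R(0)$ otherwise. Hence $J\asymp1$ and $\omega\asymp1+x^2$. The fourth cumulant is $V_0\{V_0(V_0J)'\}'$, whose modulus is at most $CV\omega$. The last two bounds in (2) follow from (4) with $A=R$ and $A=y^2R$.

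Finally,
$$QJ=Q+V_0'Q'+V_0Q''-V_0Q'^2/Q .$$
The last term has no pole at a multiple root of $Q$. Thus $QJ$ is the sum of a polynomial of degree at most $d$ and a function of the form $\Psi$. Call the polynomial $\tilde P$ and apply (4). □

Since $dx/dz=V_0(x)$ does not vanish on $\mathcal S$, simple zeros of $L$ correspond to simple roots of $Q$ in $x(\mathcal S)$. Define
$$\alpha=\min\{|\operatorname{Im}\zeta|:\chi(\zeta)\text{ is a simple root of }Q\},\qquad \ell=\pi/(2v_2^{1/2}),$$
with $\alpha=\infty$ if there is no simple root and $\ell=\infty$ if $v_2=0$. By Lemma 2, $\alpha>0$.

### 2·4. *Harmonic measure*

For a general family, let $\mathcal E=\Theta+2\pi i\mathbb Z$ if $F$ is concentrated on the integers, and $\mathcal E=\Theta$ otherwise. Let $\gamma(z)$ be the probability that planar Brownian motion started at $z$ leaves $\mathcal S$ before hitting $\mathcal E$. Set
$$\gamma=\inf\{\gamma(z):z\text{ is a simple zero of }L\},$$
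with $\gamma=1$ if there is none. A simple zero gives $\gamma<1$, and gives $\gamma=0$ if $\Theta=\mathbb R$.

For weighted families with $v_2>0$,
$$\gamma=\min(1,\alpha/\ell).\tag{5}$$
Indeed, in the gamma, negative binomial and hyperbolic secant cases, $\chi$ maps $|\operatorname{Im}\zeta|<\ell$ onto $\operatorname{Re}x>0$, onto $\operatorname{Re}x>-r/2$ and onto the plane slit along $\pm i[r,\infty)$, respectively. Each of these sets is $x(\mathcal S)$, apart from the point $0$ in the second case. The value $x$ determines $\zeta$, up to sign in the second case. Thus $|\operatorname{Im}\zeta|/\ell$ is a bounded harmonic function of $z\in\mathcal S\setminus\mathcal E$. It has boundary values $0$ on $\mathcal E$ and $1$ on $\partial\mathcal S$, except at the ends of $\mathcal E$, and so equals $\gamma(z)$.

We use the following form of the two-constants theorem; see Ransford (1995, Ch. 4) for the classical version.

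**Lemma 3.** *Let $H$ be bounded and analytic in a domain, and continuous on its closure. Suppose that Brownian motion from $z_0$ leaves the domain almost surely. Suppose also that its exit law has a density $p$, of total mass $1-\vartheta>0$, on a union $I$ of horizontal boundary intervals, and that $|H|\le B$ on the rest of the boundary. Then*
$$|H(z_0)|\le4B^{\vartheta}\left\{\Big(\int_Ip^{3/2}\Big)^2\int_I|H|\right\}^{1-\vartheta}.$$

*Proof.* Subharmonicity and Jensen's inequality give
$$\log|H(z_0)|\le\vartheta\log B+3(1-\vartheta)\log\Big\{\frac1{1-\vartheta}\int_Ip|H|^{1/3}\Big\}.$$
Apply Hölder's inequality, and note that $(1-\vartheta)^{-3(1-\vartheta)}\le e^{3/e}<4$. □

In our applications $p$ is bounded either by a Cauchy density or by the hitting density of a segment in the whole plane. The latter has only inverse square-root singularities, so $\int p^{3/2}$ is bounded in both cases.

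## 3. The minimax regret of modulation

### 3·1. *Introduction*

Let $Y_1,\ldots,Y_n$ be independent members of a known family, with arbitrary means. Fix $k\ge2$, put $K(\mu)=\{\operatorname{ave}(\omega^k)\}^{1/k}$, and define
$$\Delta(n,m)=\inf_{\check\mu}\sup_\mu\frac{\{\rho(\check\mu,\mu)-\rho_m^*(\mu)\}_+}{K(\mu)},\qquad
\Delta_V(n)=\inf_{\check v}\sup_\mu\frac{E|\check v-\operatorname{ave}(V)|}{K(\mu)} .$$
The infima are over all estimators.

Our main interest is in $\Delta$. By orthogonality, $\operatorname{ave}(V)$ is also the average variance of the empirical coefficients. Hence $\Delta_V$ measures the best possible size of the final term in Propositions 1 and 2 of Antoniadis & Sapatinas (2001). The normalisation $K$ plays the part of the moment factors in those propositions.

### 3·2. *Reduction to an approximation problem*

Let $\Pi$ be a prior density for which $E(Y^4)$ and $K_\Pi=\{E(\omega^k)\}^{1/k}$ are finite. Write $\|\cdot\|$ for the $L^2$ norm under the joint law of $(\eta,Y)$. Put $\mu_0=E(Y)$, $\varsigma^2=\operatorname{var}(Y)$ and $h_0=\operatorname{var}(\mu)/\varsigma^2\in(0,1)$. The best linear predictor of $\mu$, and its distance from the Bayes rule, are
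$$b(Y)=\mu_0+h_0(Y-\mu_0),\qquad \tau=\|E(\mu\mid Y)-b(Y)\| .$$
For real square-integrable $f(Y)$ and $g(Y)$, define
$$e(\eta)=E_\eta\big[\{Y-\mu_0-f(Y)\}\{\mu-b(Y)\}-g(Y)\big].\tag{6}$$
In the duality argument below, $g$ controls how well a perturbation of the prior can be detected, and $f$ controls how much a nonlinear rule can gain from it. When $f=g=0$, the function (6) becomes
$$e_0=(1-h_0)(\mu-\mu_0)^2-h_0V=(1-h_0)E_\eta(Y-\mu_0)^2-V,\tag{7}$$
so that $E(e_0)=0$ and $E|e_0|\le2h_0(1-h_0)\varsigma^2$.

**Proposition 1.** *Let $m\ge M$, $0<c_0\le\min(1,\varsigma)$ and $\epsilon=c_0/(100\varsigma m^{1/2})$. Suppose that, for some positive $\kappa\ge\tau$,*
$$E|e|+\epsilon\|g\|\ge\kappa\quad\text{for all }g\text{ and all }f\text{ with }\|f\|\le c_0.\tag{8}$$
*Then*
$$K_\Pi\Delta(n,m)\ge\frac{c_0^2\kappa^2}{500\varsigma^2}-4\tau^2-\frac{\varsigma^2}{n}.\tag{9}$$
*If $n=2m$, then also*
$$K_\Pi\Delta_V(n)\ge c_0\kappa/5-2n^{-1/2}\|(Y-\mu_0)^2\|.\tag{10}$$
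*Both bounds remain true when the parameters are restricted to the support of $\Pi$.*

*Proof.* We first construct a perturbation. On $L^1(\Pi)$ define the seminorm
$$N(A)=\inf_{f,g}\Big(E\big|A-E_\eta[f(Y)\{\mu-b(Y)\}+g(Y)]\big|+\kappa\|f\|+\epsilon\|g\|\Big).$$
Separating the cases $\|f\|\le c_0$ and $\|f\|>c_0$ shows that $N(e_0)\ge c_0\kappa$. By the Hahn–Banach theorem, some linear functional dominated by $N$ takes the value $N(e_0)$ at $e_0$. Since $N(A)\le E|A|$, it is represented by a function $s_1(\eta)$ with $|s_1|\le1$. Domination also gives
$$\|E(s_1\mid Y)\|\le\epsilon,\qquad \|E\{s_1(\mu-b)\mid Y\}\|\le\kappa .$$
Put $s=(s_1-Es_1)/4$, and write
$$q=E(s\mid Y),\qquad q_0=E(\mu-b\mid Y),\qquad q_1=E\{s(\mu-b)\mid Y\},\qquad\delta=E(se_0).$$
Since $\|q_0\|=\tau\le\kappa$,
$$|s|\le\tfrac12,\quad Es=0,\quad\|q\|\le\epsilon,\quad\|q_1\|\le\kappa,\quad\delta\ge c_0\kappa/4 .$$
Under the priors $(1\pm s)\Pi$, the two laws of one observation have squared Hellinger distance
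$$E\{(1+q)^{1/2}-(1-q)^{1/2}\}^2\le2\epsilon^2.\tag{11}$$

We next define a prior on vectors. Let $P_j$, for $j=1,\ldots,n/(2m)$, be the orthogonal projections associated with the blocks at the finest level. Divide the sites cyclically into cells $I_j$ of length $2m$, so that at least $m/2$ wavelets of block $j$ are supported in $I_j$. Then
$$\sum_j\sum_{l\in I_j}(P_j)_{ll}\ge n/4.\tag{12}$$
Draw independent uniform signs $\xi_j$. Given these, draw the $\eta_l$ independently, from $(1+\xi_js)\Pi$ when $l\in I_j$. Each pair $(\eta_l,Y_l)$ has the same marginal law as under $\Pi$. Put $Z_l=\mu_l-b(Y_l)$ and $\rho_0=E(Z_l^2)$.

Consider an arbitrary estimator. For $l\in I_j$, let $a$ be the conditional mean of $\xi_j$ given all observations except $Y_l$. If $p_\pm$ are the densities of the other observations in the cell under the two signs, then (11) and subadditivity of squared Hellinger distance give
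$$E(a^2)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2\le4m\epsilon^2 .$$
Given the other observations, $\eta_l$ has density $(1+as)\Pi$. Therefore $Y_l$ has density $1+aq\ge\frac12$ relative to its marginal law, and $E(Z_l\mid Y_1,\ldots,Y_n)$ is $(q_0+aq_1)/(1+aq)$ evaluated at $Y_l$. Its mean square is at most $4\tau^2+4\kappa^2E(a^2)$. Hence every estimator has Bayes risk at least
$$\rho_0-4\tau^2-16m\epsilon^2\kappa^2.\tag{13}$$

Now consider the ideal risk. Let $t=c_0\kappa/(16\varsigma^2)$. By (8), $\kappa\le E|e_0|$, so $t\le\min(h_0,1-h_0)$. Take the modulator equal to $1$ on the scaling coefficient, $h_0+t\xi_j$ on finest block $j$, and $h_0$ elsewhere. The data are independent of the signs given the means, so its expected loss is at least $E\rho_m^*(\mu)$. Put $\tilde Y_l=Y_l-\mu_0$. Since the wavelets are orthogonal to constants, its total squared error is at most
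$$n\{\operatorname{ave}(Y-\mu)\}^2+Z^{\mathrm T}Z-2t\sum_j\xi_j\tilde Y^{\mathrm T}P_jZ+t^2\tilde Y^{\mathrm T}\tilde Y .$$
Given the signs, the means of $\tilde Y_l$ and $Z_l$ are constant multiples of the sign of their cell. A product of three signs has mean zero, so $E(\xi_j\tilde Y_lZ_{l'})=0$ for $l\ne l'$. For $l=l'$ this expectation is $\delta$ if $l\in I_j$, and zero otherwise. By (12),
$$E\rho_m^*(\mu)\le\frac{\varsigma^2}n+\rho_0-\frac{t\delta}2+t^2\varsigma^2\le\frac{\varsigma^2}n+\rho_0-\frac{c_0^2\kappa^2}{256\varsigma^2}.$$
Subtract this from (13). Since $1/256-1/625>1/500$ and $EK(\mu)\le K_\Pi$, we obtain (9).

If $n=2m$, there is one cell. By (11), the two laws of the data are within $1/50$ in total variation. Under the two signs, $\operatorname{ave}(V)$ has means $EV\pm E(sV)$ and variance at most $\frac32n^{-1}\|(Y-\mu_0)^2\|^2$. Thus any $\check v$ has Bayes absolute error at least
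$$\tfrac{49}{50}|E(sV)|-(\tfrac32)^{1/2}n^{-1/2}\|(Y-\mu_0)^2\| .$$
By (7), $|E(sV)|\ge\delta-\epsilon\|(Y-\mu_0)^2\|$, and (10) follows. □

### 3·3. *The effect of a simple zero*

**Theorem 1.** *The following statements hold for all sufficiently large $m$ and all $n\ge2m$.*

(i) *Suppose that $V\le C(1+\mu^2)$. Then $\Delta(n,m)\ge c/m-C/n$. If $L$ has a simple zero then, for each fixed $a>\gamma$,*
$$\Delta(n,m)\ge m^{-a},\qquad\Delta_V(n)\ge n^{-a/2}.\tag{14}$$

(ii) *If $F$ has finite support and $L$ has a simple zero, then $\Delta(n,m)\ge c$ and $\Delta_V(n)\ge c$.*

(iii) *If $\Theta=\mathbb R$ and $L$ has a simple zero, then (14) holds for each fixed $a>0$. This remains true when all the $\eta_l$ are known to lie in a given compact interval of positive length.*

*Proof.* Write $\hat f(z)=\int f(y)e^{zy}dF(y)$. With $f$ and $g$ as in (8), put $f_1=y-\mu_0-f$ and $f_2=f_1b+g$. Then $E|f_1|\le C$ and $E|f_2|\le C(1+\|g\|)$. The function
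$$H=L'\hat f_1-L\hat f_2\tag{15}$$
equals $L^2e$ on $\Theta$. At a simple zero $z_0$,
$$H(z_0)=L'(z_0)\{L'(z_0)-\hat f(z_0)\}.$$
Whenever $|\hat f(z_0)|\le C\|f\|$, we can therefore fix $c_0$ so small that
$$|H(z_0)|\ge|L'(z_0)|^2/2\quad\text{for all }g\text{ and all }\|f\|\le c_0.\tag{16}$$
We shall also use the following consequence of the arithmetic–geometric mean inequality:
$$(E|e|)^{1-\vartheta}(1+\|g\|)^\vartheta\ge A\quad\Longrightarrow\quad E|e|+\epsilon\|g\|\ge A\epsilon^\vartheta-\epsilon.\tag{17}$$

For (i), take a fixed conjugate prior as in Lemma 1, so that $\tau=0$. The function $e_0$ is negative at $\mu=\mu_0$, so $E|e_0|>0$. If $\varsigma c_0\le E|e_0|/2$, then $E|e|+\|g\|\ge E|e_0|/2$. Hence (8) holds with $\kappa=c\epsilon$, which gives the first bound.

For any $f$ integrable under the marginal law, and $[\eta-t,\eta+t]\subset\Theta$, convexity gives
$$\int|f|e^{\eta y}dF\le\frac1{2t}\int_{\eta-t}^{\eta+t}L(\eta')E_{\eta'}|f|\,d\eta'\le\frac{E|f|}{2t}\max_{[\eta-t,\eta+t]}\frac L\Pi.\tag{18}$$
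Consequently $H$ is analytic in $\mathcal S$ and (16) is available. For each compact interval $I\subset\Theta$ we have $|H|\le C(1+\|g\|)$ on $I+i\mathbb R$, and $\int_I|H|\le CE|e|$.

As $I$ increases to $\Theta$, the probability $\vartheta$ of leaving $I+i\mathbb R$ before hitting $\mathcal E$, starting from $z_0$, decreases to $\gamma(z_0)$. Choose $z_0$ and $I$ so that $\vartheta<\min(a,1)$. Apply Lemma 3 to the component containing $z_0$ of the interior of $I+i\mathbb R$ with $\mathcal E$ removed. In the integer case $H$ has period $2\pi i$, so both horizontal sides are controlled by $\int_I|H|$. By (16), the premise of (17) holds with $A=c$. Thus (8) holds for large $m$ with $\kappa=cm^{-\vartheta/2}$. Now (9) gives the first part of (14), and (10), used with block length $n/2$, gives the second.

For (ii), use the same prior. The function $H$ lies in the finite-dimensional span of the functions $e^{(y+y')z}$, with $y$ and $y'$ in the support of $F$. On this space $\int|H|L^{-2}\Pi\,d\eta$ is a norm. Hence $E|e|\ge c|H(z_0)|\ge c$, and (8) holds with constant $\kappa$.

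For (iii), call the interval $I$, with midpoint $\eta_0$ and endpoints $\eta_\pm$. Let $\Pi$ be the prior (1) conditioned on $I$, with $\nu\ge1$. The constants below do not depend on $\nu$. We have $\varsigma\asymp1$, and the moments in Proposition 1 are bounded. Since $D\asymp(\eta-\eta_0)^2$ on $I$, we have $\Pi\ge c\nu^{1/2}$ on an interval of length $c\nu^{-1/2}$ centred at $\eta_0$. By convexity of $\eta\mapsto e^{\eta y}$, the marginal density $p$ of $Y$ with respect to $F$ satisfies $p(y)\ge ce^{\eta_0y}$.

The Cauchy–Schwarz inequality now gives $\int|f|(1+|y|)e^{\eta y}dF\le C\|f\|$ for $\eta$ in any compact set. Therefore $H$ is entire, $|H|\le C(1+\|g\|)$ on compact sets, and (16) holds with $c_0$ independent of $\nu$.

Let $D_2=\min D(\eta_\pm)$. Integrating the derivative of $e^{\eta y}\Pi/L$ over $I$ gives
$$p(y)\left\{\frac{y+\nu y_0}{1+\nu}-E(\mu\mid y)\right\}=\frac1{1+\nu}\left[\frac{e^{\eta y}\Pi(\eta)}{L(\eta)}\right]_{\eta_-}^{\eta_+}.$$
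Since $b$ is the best linear approximation to $E(\mu\mid Y)$,
$$\tau^2\le Ce^{-2\nu D_2}\sum_\pm L(2\eta_\pm-\eta_0)\le Ce^{-2\nu D_2}.$$

Choose a closed interval $I_1\subset I$ around $\eta_0$ with $D_1=\max_{I_1}D<D_2$. Then $\int_{I_1}|H|\le Ce^{\nu D_1}E|e|$. Apply Lemma 3 to a large disc slit along $I_1$. Planar Brownian motion hits a segment almost surely, so $\vartheta$ can be made arbitrarily small by enlarging the disc. The premise of (17) holds with $A=ce^{-\nu D_1}$.

Finally take $\nu=a'\log m$, choosing first $a'>0$ and then the disc so that
$$2a'D_1+\vartheta<\min(a,1,2a'D_2).$$
For large $m$, condition (8) holds with $\kappa=cm^{-a'D_1-\vartheta/2}$, and $\tau=o(\kappa)$. Proposition 1 completes the proof. □

### 3·4. *Modulation with a biased variance estimator*

Suppose that a function $g$ satisfies, throughout $\Theta$,
$$|E_\eta g(Y)-V|\le\lambda V,\qquad E_\eta\{g(Y)^2\}\le C_1V(\omega+B^2).\tag{19}$$
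Put $\hat\theta=WY$ and $\tilde\sigma^2(t)=\sum_lw_{t,l}^2g(Y_l)$. On each block, multiply $\hat\theta$ by the point of $[0,1]$ nearest to $1-\sum\tilde\sigma^2(t)/\sum\hat\theta^2(t)$, the sums being over the block. The factor is immaterial if the denominator vanishes. This is the blockwise form of the estimator of Antoniadis & Sapatinas (2001), with $g$ in place of Morris's estimator.

**Proposition 2.** *If (19) holds and $E_\eta(Y-\mu)^4\le C_1V\omega$, then*
$$\Delta(n,m)\le C(m^{-1+1/k}+B^2/m+\lambda^2),\qquad\Delta_V(n)\le C\{\lambda+(1+B)n^{-1/2}\},$$
*where $C$ depends only on $C_1$. The bounds are attained by the above estimator and by $\operatorname{ave}\{g(Y)\}$, respectively.*

*Proof.* The moment assumption implies $V\le C_1\omega$, and the second bound follows directly from (19).

For the first, fix a block with projection $P$. Put $\varepsilon=Y-\mu$ and
$$X=Y^{\mathrm T}PY,\quad Z=Y^{\mathrm T}P\varepsilon,\quad S=EZ=\sum_lP_{ll}V_l,\quad\hat S=\sum_lP_{ll}g(Y_l),\quad U=\hat S-Z .$$
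The factor $1-a$ has total squared error $\varepsilon^{\mathrm T}P\varepsilon-2aZ+a^2X$ on this block. The ideal value of $a$ is $a_0=S/EX$, whereas our $\hat a$ minimises $a^2X-2a\hat S$ over $[0,1]$. The excess error is therefore at most
$$-X(\hat a-a_0)^2+2(\hat a-a_0)U\le\min(U^2/X,\,2|U|).$$
Use the first bound when $X\ge EX/2$. On the complementary event use the second, together with $1\le2|X-EX|/EX$. The expected excess is then at most
$$\{4E(U^2)+2\operatorname{var}(X)\}/EX.\tag{20}$$

Let $\Sigma=\operatorname{diag}(V_l)$, and let $\Lambda$ be the largest eigenvalue of $P\operatorname{diag}(\omega_l)P$. Then $P_{ll}\omega_l\le\Lambda$ for all $l$, and
$$\begin{aligned}
\operatorname{var}(\mu^{\mathrm T}P\varepsilon)&=\mu^{\mathrm T}P\Sigma P\mu\le C\Lambda\,\mu^{\mathrm T}P\mu,\\
\operatorname{var}(\varepsilon^{\mathrm T}P\varepsilon)&\le2\operatorname{tr}\{(P\Sigma P)^2\}+\sum_lP_{ll}^2E(\varepsilon_l^4)\le C\Lambda S,\\
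\operatorname{var}(\hat S)&\le C(\Lambda+B^2)S,\qquad|EU|\le\lambda S .
\end{aligned}$$
Since $EX=\mu^{\mathrm T}P\mu+S$, expression (20) is at most $C(\Lambda+B^2+\lambda^2S)$.

The leading unit eigenvectors belonging to different blocks are orthogonal. Jensen's inequality therefore shows that the sum of $\Lambda^k$ over blocks is at most $\sum_l\omega_l^k$. There are at most $2n/m$ blocks, so Hölder's inequality gives $n^{-1}\sum\Lambda\le Cm^{-1+1/k}K(\mu)$. Also $n^{-1}\sum S=\operatorname{ave}(V)\le CK(\mu)$. Summation over blocks proves the result. □

*Remark 1.* Suppose that $F$ is a $p$-fold convolution power for some $p\ge2$, so that $Y=Z_1+\cdots+Z_p$. By sufficiency,
$$g(Y)=\frac p{p-1}E\Big\{\sum_i(Z_i-\bar Z)^2\,\Big|\,Y\Big\}$$
does not depend on $\eta$. It is unbiased for $V$, and $E_\eta(g^2)\le4E_\eta(Y-\mu)^4$. Under the moment assumption of Proposition 2, a pseudo-sample of size two therefore already gives regret $O(m^{-1+1/k})$.

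When there is a simple zero, we must trade $\lambda$ against $B$.

**Proposition 3.** *Consider a weighted family with $v_2\ge0$ and $\alpha<\infty$. Fix $0<\beta<\min(\alpha,\ell)$ and $a>1$. For each integer $T\ge1$ there is a function $g$ satisfying (19), with constants independent of $T$ and*
$$\lambda=Ce^{-\beta T},\qquad B=\begin{cases}e^{(\ell-\beta)T}&(v_2>0),\\ e^{aT^2/2}&(v_2=0).\end{cases}$$

*Proof.* Write $\zeta=u+iv$. We first extend Morris's estimator. Let $\Phi$ be entire, real on $\mathbb R$, and even if $\chi$ is even, with $|\Phi(\zeta)|\le e^{T|v|}$. Put $U(z)=L_0V_0(x)\Phi(\zeta)$, where $x=\chi(\zeta)$ and $|v|<\ell$. This is analytic in $\mathcal S$. In the Poisson and negative binomial cases it is a power series in $e^z$ with no constant term. Fix $a'\in(1,a)$. We claim that $U$ is the Laplace transform of $\phi\,dF_0$ for a real function $\phi$ which satisfies, on the support of $F_0$,
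$$|\phi(y)|\le CV_0(y)\times\begin{cases}e^{\ell T}&(v_2>0),\\ e^{a'T^2/2}&(v_2=0).\end{cases}\tag{21}$$

In the gamma and hyperbolic secant cases, $L_0V_0$ equals $r(-z)^{-r-2}$ and $r(\cos z)^{-r-2}$, respectively, and $|\Phi|\le e^{\ell T}$. Define
$$\phi(y)F_0'(y)=\frac1{2\pi}\int_{-\infty}^\infty e^{-(\eta+it)y}U(\eta+it)\,dt .$$
By Cauchy's theorem the integral does not depend on $\eta\in\Theta$, and by Fourier inversion its Laplace transform is $U$.

For the gamma family, letting $\eta\to-\infty$ shows that the integral vanishes for $y\le0$. For $y>0$, the choice $\eta=-1/y$ bounds it by $Ce^{\ell T}y^{r+1}$, whereas $F_0'(y)=y^{r-1}/\Gamma(r)$.

For the hyperbolic secant family take $\eta=\pm\{\pi/2-(1+|y|)^{-1}\}$, with the sign of $y$. Since $|\cos(\eta+it)|^2\ge\cos^2\eta+t^2$, the integral is bounded by $Ce^{\ell T}(1+|y|)^{r+1}e^{-\pi|y|/2}$. By Stirling's formula,
$$F_0'(y)\propto|\Gamma\{(r+iy)/2\}|^2\asymp(1+|y|)^{r-1}e^{-\pi|y|/2}.$$
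Thus (21) holds in both cases.

In the negative binomial case, $U=rp(1-p)^{-r-2}\Phi$ with $p=e^z$. For $y\ge1$, Cauchy's formula on $|p|=y/(y+1)$ bounds the coefficient of $p^y$ by $Ce^{\ell T}y^{r+1}$. Since $F_0(\{y\})\asymp y^{r-1}$, this gives (21).

In the Poisson case, $\phi(y)/y!$ is the coefficient of $x^y$ in $xe^x\Phi(2x^{1/2})$. On the circle $x=ye^{it}$ we have $|v|=2y^{1/2}|\sin(t/2)|$ and $\operatorname{Re}x=y-v^2/2$. Using $T|v|\le a'T^2/2+v^2/(2a')$ and Stirling's formula, we obtain, for $y\ge1$,
$$|\phi(y)|\le y!\,y^{1-y}e^y\int_{-\pi}^\pi e^{T|v|-v^2/2}\,dt\le Cy\,e^{a'T^2/2}.$$

In the Gaussian case take $\phi(y)=E\Phi(y+iZ)$, with $Z$ standard normal. Unbiasedness follows from the mean value property and the rotational invariance of the bivariate standard normal law. Also $|\phi|\le2e^{T^2/2}$. This proves the claim.

We now approximate $\Psi\circ\chi$ by entire functions, in the classical manner of Achieser (1956). This function is bounded and analytic on $|v|\le\beta$, because $\chi$ tends to $0$ or $\infty$ at the ends of that strip, and $Q(0)>0$ whenever the limit $0$ occurs. Put $\psi(t)=2\sin(t/2)\sin(t)/(\pi t^2)$ and
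$$\Phi_j(\zeta)=\int_{-\infty}^\infty\cos\{(j+\tfrac12)(\zeta-t)\}\,\psi(\zeta-t)\,\Psi\{\chi(t)\}\,dt\qquad(j=0,1,\ldots).$$
The first $T$ kernels sum to $\sin(Tt)\sin(t)/(\pi t^2)$. By the Riemann–Lebesgue lemma, $\sum_j\Phi_j=\Psi\circ\chi$ on $\mathbb R$. Each $\Phi_j$ is entire, real on $\mathbb R$, and even if $\chi$ is even. Write the cosine as two exponentials and move the two contours to $\operatorname{Im}t=\mp\beta$. Since $\int|\psi(u+iv)|\,du\le Ce^{3|v|/2}$,
$$|\Phi_j(\zeta)|\le Ce^{-j\beta+(j+2)|v|}.$$

Let $\phi_j$ correspond to $\Phi_j$ as in the claim. With $P$ as in (3), set
$$g=\Big(V_0P+\sum_{j<T}\phi_j\Big)\Big/R .$$
Then $|E_\eta g-V|=V_0|\sum_{j\ge T}\Phi_j|/Q\le Ce^{-\beta T}V$. Summing (21) gives $|g|\le CV_0(1+B/R)$ on the support of $F$. Since $d\ge1$, we have $V_0\le CR^2$ there, so $g^2\le CV_0(y)(1+y^2+B^2)$. The second part of (19) follows from (2). □

### 3·5. *The rates for weighted families*

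**Theorem 2.** *Consider any weighted family, and let $m\to\infty$. The following statements hold uniformly in $n\ge2m$.*

(i) *Suppose that $v_2>0$ and $L$ has a simple zero. Then $\gamma=2\alpha v_2^{1/2}/\pi<1$ and, if $k\ge1/(1-\gamma)$,*
$$\Delta(n,m)=m^{-\gamma+o(1)},\qquad\Delta_V(n)=n^{-\gamma/2+o(1)}.$$

(ii) *If $v_2=0$ and $L$ has a simple zero, then*
$$\Delta(n,m)=\exp[-\{2\alpha+o(1)\}(\log m)^{1/2}],\qquad\Delta_V(n)=\exp[-\{\alpha+o(1)\}(\log n)^{1/2}].$$

(iii) *If $v_2<0$ and $L$ has a simple zero, then $\Delta(n,m)\asymp1$ and $\Delta_V(n)\asymp1$.*

(iv) *If $L$ has no simple zero, then $c/m-C/n\le\Delta(n,m)\le Cm^{-1+1/k}$.*

*Proof.* All weighted families satisfy $E_\eta(Y-\mu)^4\le CV\omega$, by (2) or by boundedness of the support. In particular $V\le C\omega$. The lower bounds in (i), (iii) and (iv) therefore follow from Theorem 1 and (5). The upper bounds in (iii) are trivial.

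For the other upper bounds, combine Propositions 2 and 3, replacing $m$ by $n$ in the choice of $T$ when treating $\Delta_V$. If $v_2>0$, take $T=\lceil(\log m)/(2\ell)\rceil$. Then $B^2/m+\lambda^2\le Cm^{-\beta/\ell}$, and letting $\beta\uparrow\alpha$ proves (i). The choice $\beta=(1-1/k)\ell$ proves (iv) when $\ell\le\alpha<\infty$.

If $v_2=0$, take $T=\lfloor(\log m)^{1/2}/a\rfloor$. Then $B^2/m\le m^{1/a-1}$ and $\lambda^2\le C\exp\{-2\beta(\log m)^{1/2}/a\}$. Letting $\beta\uparrow\alpha$ and $a\downarrow1$ gives the upper bounds in (ii).

Two cases of (iv) remain. If $v_2\ge0$ and $\alpha=\infty$, then $\Psi=0$, and $g=V_0P/R$ satisfies (19) with $\lambda=B=0$. In the binomial case, $LV=L''-L'^2/L$ has no pole, so it is a polynomial in $e^z$ of degree at most $r$. Hence $V=E_\eta g$ for some $g$. Letting $\eta\to\pm\infty$ gives $g(0)=g(r)=0$. Since $V\asymp e^{-|\eta|}$, we have $E_\eta(g^2)\le CV$, and Proposition 2 again applies.

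It remains to prove the lower bounds in (ii). Use the prior (1) with a small fixed $\nu>0$, requiring $2\nu y_0\le1$ in the Poisson case. All moments are finite and $\tau=0$. Choose the simple zero in (16) to correspond to a point $\zeta_0$ with $\operatorname{Im}\zeta_0=\alpha$, and write $\zeta=u+iv$.

In the Gaussian case, (18) with $t=1$ gives $|\hat f|\le CE|f|\,e^{(1+2\nu)u^2/2}$. In the Poisson case $\hat f$ is an entire function of $x=e^z$. Then (18), with $(1+\nu)e^t<1+2\nu$, gives $|\hat f|\le CE|f|\,e^{(1+2\nu)|x|}$ for $|x|\ge1$, and the maximum principle extends this to all $x$. Here $|x|-\operatorname{Re}x=v^2/2$. In both cases, therefore,
$$|\hat f/L_0|\le CE|f|\exp(v^2/2+\nu|\zeta|^2).$$
Both $L/L_0$ and $L'/L_0$ are polynomials in $x$. By (15), the entire function $H_1(\zeta)=e^{-2\nu\zeta^2}H/L_0^2$ satisfies
$$|H_1(\zeta)|\le C(1+\|g\|)e^{(1/2+4\nu)v^2},\qquad|H_1(\zeta_0)|\ge c .$$

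On the real axis, $H_1$ is $e^{-2\nu u^2}Q^2$ times the function (6). The prior density of $u$ is proportional to $e^{\nu y_0u-\nu u^2/2}Q^{-\nu}$ in the Gaussian case. In the Poisson case it is proportional to $u^{2\nu y_0-1}e^{-\nu u^2/4}Q^{-\nu}$ on $u>0$, and $H_1$ is even. Each density is at least $ce^{-2\nu u^2}Q^2$, so $\int_{\mathbb R}|H_1|\le CE|e|$.

Apply Lemma 3 on $0<v<T$, with $T=(\log m)^{1/2}$. Here $\vartheta=\alpha/T$, and $p$ is bounded by a Cauchy density that does not depend on $T$. The premise of (17) holds with $A=ce^{-(1/2+4\nu)\alpha T}$. Since $\epsilon\asymp e^{-T^2/2}$, condition (8) holds for large $m$ with $\kappa=ce^{-(1+4\nu)\alpha T}$. Apply Proposition 1 and let $\nu\downarrow0$. □

*Remark 2.* We have not identified the $o(1)$ terms, and the sharp rates are for unrestricted means. Outside the weighted families, Theorem 1 is a lower bound only, and we do not claim that it is always attained.

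## 4. Examples and comparisons

### 4·1. *The gamma case*

Take $R(y)=1+y^d$ with $d\ge3$. Then $Q(x)=1+c_dx^d$ with $c_d>0$, and the roots nearest the positive axis have arguments $\pm\pi/d$. For every shape $r$ and every $k\ge\max\{2,d/(d-2)\}$,
$$\Delta(n,m)=m^{-2/d+o(1)},\qquad\Delta_V(n)=n^{-1/d+o(1)} .$$
Each member of this family is a mixture of gamma laws with shapes $r$ and $r+d$ and a common scale. If $p$ is the weight of the second component, then
$$1-\frac dr\le\frac{V}{\mu^2/r}=\frac{r\{r+dp+d^2p(1-p)\}}{(r+dp)^2}\le1+\frac{d^2}{4r}.$$
Choosing first $d$ and then $r$ large makes the exponent arbitrarily small, while the ratio of the variance function to a quadratic is uniformly as close to one as we please.

Every exponent in $(0,1)$ occurs. For $0<\varphi<\pi/2$, the polynomial $(x^2-2x\cos\varphi+1)(1+x)^j$ has positive coefficients for large $j$, by Pólya's theorem (Hardy et al., 1952, § 2.24). Gamma moments are positive multiples of powers of $x$, so this polynomial is $Q$ for an admissible weight $R$. It gives $\gamma=2\varphi/\pi$.

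### 4·2. *The Poisson and negative binomial cases*

Take $R(y)=1+ay$ with $a>0$, so that $Q(x)=1+ax$. In the Poisson case, $Y$ is the sum of a Poisson variable with mean $x$ and an independent Bernoulli variable with odds $ax$. Hence $(1-a)\mu\le V\le\mu$. Nevertheless $\alpha=2a^{-1/2}$, and
$$\Delta(n,m)=\exp[-\{4+o(1)\}(a^{-1}\log m)^{1/2}] .$$
For no $a>0$ is a polynomial rate possible. By Theorem 1(iii), confining the parameters to a compact interval does not restore one.

In the negative binomial case the same weight produces a threshold. If $ra\le2$, the regret is $O(m^{-1+1/k})$. If $ra>2$, Theorem 2(i) applies with
$$\gamma=(2/\pi)\arccos\{1-2/(ra)\}.$$

### 4·3. *Bounded observations*

The exponential family generated by the uniform law on $[0,1]$ has $L(z)=(e^z-1)/z$. Its zeros are simple, so no polynomial rate is possible.

For Bernoulli data, the variance estimator (11) of Antoniadis & Sapatinas (2001) is undefined because $1+v_2=0$. Theorem 1(ii) shows that no replacement can give vanishing regret over all means. The same failure occurs for $L(z)=1+(2+a)e^z+e^{2z}$ with any $a>0$, although $a=0$ gives the binomial family with two trials. On the other hand, $(1+e^z)^2(2+e^z)^3$ is not the transform of a convolution power, yet Theorem 2(iv) applies to it. A pseudo-sample is therefore not necessary for small regret.

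### 4·4. *Comparison with results for smooth means*

The least favourable means in Proposition 1 vary from site to site. Our bounds thus concern guarantees of the modulation type, which assume no smoothness. They do not conflict with the Sobolev and Besov rates stated by Antoniadis & Sapatinas (2001) and Brown et al. (2010), where neighbouring observations act as approximate replicates. Exact replication removes the obstruction altogether. If two independent observations from a weighted family are available at each site, Remark 1 applies to their sum and gives regret $O(m^{-1+1/k})$.
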